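# Loss of strong polynomiality of policy iterations for average-cost MDPs with two failure states

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies finite unichain average-cost Markov Decision Processes (MDPs) whose states form two classes. Each class has its own failure state, which is entered with probability at least $\gamma$ after every decision made in that class. With a single class and fixed $\gamma$, Howard's and simple policy iteration are known to be strongly polynomial. We show that with two classes each of them can take exponentially many iterations, for every fixed $\gamma<1$ and with at most two actions per state. It is also PSPACE-complete to decide whether Howard's algorithm will select a given action. For fixed $\gamma$, both algorithms remain strongly polynomial if, within each class, the probabilities of leaving the class are positive and differ by at most a fixed factor, however small they are.

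*Keywords:* Markov Decision Process; Average cost; Policy iteration algorithm; Simplex method; Exponential lower bound; Strongly polynomial

## 1. Introduction

Policy iteration is a standard exact method for Markov Decision Processes (MDPs) with finite state and action sets [14]. Howard's algorithm [10] changes the action at every state where an improvement is available. Simple policy iteration, which is the simplex method with Dantzig's rule, changes it only where the improvement is largest.

Ye [17] proved that both algorithms are strongly polynomial for a fixed discount factor, and his bounds were improved in [8,16]. Feinberg and Huang [6] carried the result over to average costs. They assumed that one failure state is entered with probability at least a fixed $\gamma>0$ after every decision, and showed that Ross's reduction [15] to a discounted MDP preserves every step of both algorithms. Akian and Gaubert [1] showed that Howard's algorithm needs only one state whose mean hitting times are bounded by a constant.

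In this note, we ask what happens when there are two failure states. An example is equipment that runs in one of two configurations, each with its own breakdown state, and occasionally passes from one to the other. Failures are as frequent as in [6], and only their destination depends on the current state. A single number, the difference between the relative values of the two failure states, separates this model from a discounted one. One might therefore expect the polynomial bounds to survive.

Exponential lower bounds are known for general MDPs. Those for Howard's algorithm are due to Fearnley [3], Hollanders et al. [9] and, for deterministic MDPs, Zhong and Ye [18]. Those for single-switch rules, including Dantzig's, appear in [2,4,13]. Fearnley and Savani proved PSPACE-completeness results for Dantzig's rule on MDPs [4] and for the analogue of Howard's algorithm on two-player games [5]. These constructions use long paths or many nearly closed cycles. We know of none in which a bounded set of states is entered with a fixed probability at every step.

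We show that two failure states already make both algorithms exponential in the worst case, even if the failure probability is 0.99. In fact, Howard's algorithm can then carry out an arbitrary polynomial-space computation. Weak coupling of the two classes is not by itself the cause. An extension of Ross's reduction shows that, for fixed $\gamma$, both algorithms are strongly polynomial under arbitrarily weak coupling, provided that the crossing probabilities within each class are comparable. The hitting-time bound of [1] does not cover this case.

Several ideas in the constructions are borrowed. Geometrically scaled priorities for Dantzig's rule go back to Klee and Minty [11]. Keeping a profitable cycle open by distracting its states is due to Friedmann [7] and Fearnley [3]. Letting two halves of a circuit compute in turn under a clock is due to Fearnley and Savani [4]. Here the clock is a single cycle through the two failure states, and the computation that it drives keeps it open.

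## 2. Definitions

An MDP has a finite state space $I$, finite nonempty action sets $A(i)$, one-step costs $c(i,a)$, and transition probabilities $p(j|i,a)$. We write $m=|I|$ and $n=\sum_{i\in I}|A(i)|$. A *policy* $\phi$ selects an action $\phi(i)\in A(i)$ at each state.

Let $I$ be partitioned into two *classes* $I_1$ and $I_2$, and write $\bar s=3-s$ for $s\in\{1,2\}$. For $i\in I_s$ and $a\in A(i)$, the *crossing probability* is
$$\chi(i,a)=\sum_{j\in I_{\bar s}}p(j|i,a).$$
Let $\sigma_s$ be the smallest crossing probability in $I_s$, and let $\sigma=\sigma_1+\sigma_2$.

**Assumption 1.** There are $\gamma\in(0,1)$, a partition $I=I_1\cup I_2$, and *failure states* $f_1\in I_1$ and $f_2\in I_2$ such that

(a) $p(f_s|i,a)\ge\gamma$ for all $i\in I_s$, $a\in A(i)$, and $s=1,2$;

(b) $\sigma>0$.

If $\sigma_s>0$, then $f_{\bar s}$ is accessible from every state under every policy. Hence the MDP is unichain. We measure the variation of the crossing probabilities by
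$$R=1+\max_{s=1,2}\ \max_{i\in I_s,\,a\in A(i)}\frac{\chi(i,a)-\sigma_s}{\sigma}.\tag{1}$$
If the crossing probabilities within each class differ by at most a factor $R_0$, then $R\le R_0$. Multiplying all of them by a common factor does not change $R$.

*Average-cost criterion.* For a policy $\phi$ in a unichain MDP, the equations
$$g+b(i)=c(i,\phi(i))+\sum_{j\in I}p(j|i,\phi(i))\,b(j),\qquad i\in I,\tag{2}$$
determine $g=g^\phi$ uniquely and $b=b^\phi$ up to an additive constant. The number $g^\phi$ is the long-run average cost of $\phi$ [14, Chapter 8]. The *reduced cost* of an action is
$$\Delta^\phi(i,a)=c(i,a)+\sum_{j\in I}p(j|i,a)\,b^\phi(j)-g^\phi-b^\phi(i).$$
A policy with no negative reduced cost minimizes the average cost.

*Polynomial algorithms.* As in [6], an algorithm is called *strongly polynomial* if it finds an optimal policy with a number of arithmetic operations bounded by a polynomial in $n$.

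## 3. Policy iteration for average-cost MDPs

Howard's algorithm starts from a given policy $\phi$ and repeats the following steps.

1. Solve (2) and compute the reduced costs.
2. Stop if none of them is negative.
3. At every state that has a negative reduced cost, switch to an action with the smallest reduced cost. Keep the current action at the other states.

In step 3, simple policy iteration makes only one switch, to a pair $(i,a)$ that minimizes $\Delta^\phi(i,a)$ over all states and actions. An *iteration* is one execution of step 3.

**Theorem 1.** *Fix $\gamma\in(0,1)$. For every integer $d\ge1$, there are two MDPs that satisfy Assumption 1 with this $\gamma$, have at most two actions per state and rational data of size polynomial in $d$, and have the following properties.*

(i) *The first has $m=5d+2$ states, and from a suitable initial policy Howard's algorithm performs at least $2^{d+1}$ iterations.*

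(ii) *The second has $m=2d+3$ states, and from a suitable initial policy simple policy iteration performs $2^{d+2}-2d-4$ iterations, however ties are broken.*

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$. Consider MDPs with rational data and at most two actions per state that satisfy Assumption 1 with this $\gamma$. Given such an MDP, an initial policy, and a pair $(i,a)$, it is PSPACE-complete to decide whether Howard's algorithm generates a policy that selects $a$ at $i$.*

**Theorem 3.** *Let Assumption 1 hold, and let $H=R/\gamma$. Then Howard's algorithm stops after $O(nH\log(2H))$ iterations, and simple policy iteration stops after $O(mnH\log(2H))$ iterations. In particular, both are strongly polynomial when $\gamma$ is fixed and $R$ is bounded.*

The mean time needed to reach a state from the other class is at least $1/\max\chi$. Thus the bound of [1] grows as the coupling weakens, while the bounds of Theorem 3 do not.

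The MDPs in Theorem 1 have $\log R=O(d\log d)$. Hence neither algorithm admits a bound polynomial in $n$ and $\log R$. In part (i) the number of iterations is $\Omega(R^{1/4})$ with $n=O(\log R)$. We do not determine the best exponent of $R$.

## 4. Relative values and proof of Theorem 1(ii)

The following notation is used for both lower bounds. Given a policy $\phi$ and a solution $(g,b)$ of (2), put
$$w(i)=b(i)-b(f_s)\quad(i\in I_s),\qquad D_s=b(f_{\bar s})-b(f_s).$$
Thus $w(f_1)=w(f_2)=0$ and $D_2=-D_1$. For $i\in I_s$, let
$$q(i,a)=c(i,a)+\sum_{j\in I}p(j|i,a)\,w(j)+\chi(i,a)D_s.$$
This equals $c(i,a)+\sum_jp(j|i,a)b(j)-b(f_s)$, so
$$q(i,\phi(i))=g+w(i),\qquad \Delta^\phi(i,a)=q(i,a)-q(i,\phi(i)).\tag{3}$$

Fix a rational $\kappa$ with $0<\kappa\le\min\{1/4,(1-\gamma)/2\}$. For a state in $I_s$, we specify only the transitions to states other than $f_s$, and the remaining probability goes to $f_s$. The specified probabilities will always sum to at most $2\kappa$, which gives Assumption 1(a). In the tables, an entry "$j$: $x$" means a transition to $j$ with probability $x$.

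We now construct the MDP for simple policy iteration. For $j=1,\dots,d$, let
$$\theta_j=(8d)^j,\qquad \rho_j=\kappa(32d)^{-j},\qquad r_j=\rho_j\theta_j=\kappa4^{-j},$$
and let $\theta_0=1$. Put
$$\eta=\frac{\kappa\rho_d}{2d},\qquad \pi_j=\frac{\eta}{\rho_j},\qquad \Pi=\sum_{j=1}^d\pi_j,\qquad \delta=\frac{d\eta}{1+2\Pi}.$$
The classes are $I_1=\{f_1,o,x_1,\dots,x_d\}$ and $I_2=\{f_2,y_1,\dots,y_d\}$.

| State | Action | Cost | Transitions |
|---|---|---|---|
| $f_1$ | single | $0$ | $x_j$: $\pi_j$ for each $j$; $o$: $\Pi$ |
| $f_2$ | single | $0$ | $y_j$: $2\pi_j$ for each $j$ |
| $o$ | single | $0$ | none |
| $x_j$ | 0 | $0$ | none |
| $x_j$ | 1 | $-2r_j$ | $f_2$: $2\rho_j$ |
| $y_j$ | 0 | $0$ | $f_1$: $\rho_j$ |
| $y_j$ | 1 | $-r_j$ | none |

In addition, every action in $I_s$ leads to $f_{\bar s}$ with probability $\delta$. Each of $2\Pi$, $2\rho_j$, and $\delta$ is at most $\kappa$, so Assumption 1 holds. The data have size polynomial in $d$, and $R\le1+1/(2\delta)=2^{O(d\log d)}$.

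Write $D=D_1$. For every policy,
$$q(x_j,0)-q(x_j,1)=2\rho_j(\theta_j-D),\qquad q(y_j,0)-q(y_j,1)=\rho_j(\theta_j-D).\tag{4}$$
By (3), $w(o)=\delta D-g$ and
$$\begin{aligned}
w(x_j)&=\delta D-g-2\phi(x_j)\rho_j(\theta_j-D),\\
w(y_j)&=-\delta D-g-\rho_jD-\phi(y_j)\rho_j(\theta_j-D).
\end{aligned}$$
Substituting these values into (3) at $f_1$ and at $f_2$ gives
$$\begin{aligned}
(1+2\Pi)g&=d\eta D-2\eta\sum_j\phi(x_j)(\theta_j-D),\\
(1+2\Pi)g&=-3d\eta D-2\eta\sum_j\phi(y_j)(\theta_j-D).
\end{aligned}$$
Subtracting, we obtain
$$D=\frac{\sum_ju_j\theta_j}{2d+\sum_ju_j},\qquad\text{where }u_j=\phi(x_j)-\phi(y_j).\tag{5}$$

The pair $(x_j,y_j)$ will be bit $j$ of a counter. Switching $x_j$ to action 1 raises $D$ enough to clear the lower bits, and switching $y_j$ then returns $D$ to zero.

**Lemma 4.** *Suppose that $\phi(x_j)=1$, $\phi(y_j)=0$, and $\phi(x_k)=\phi(y_k)$ for all $k>j$. If some of the states $x_k,y_k$ with $k<j$ use action 1, then simple policy iteration switches one of them to action 0. Otherwise it switches $y_j$ to action 1.*

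**Proof.** Since $\sum_{1\le k<j}\theta_k<\theta_j/7$, the numerator in (5) lies between $6\theta_j/7$ and $8\theta_j/7$. The denominator lies between $d+2\ge3$ and $3d$. Hence
$$2\theta_{j-1}<D<\theta_j/2.$$
Now apply (4). At $x_k$ and $y_k$ with $k<j$, action 0 is better than action 1 by more than $r_k$, and $r_k>r_j$. At $x_j$ the current action is the better one. At $y_j$, action 1 is better by an amount in $(r_j/2,r_j)$. At $x_k$ and $y_k$ with $k>j$, action 1 is better by less than $2r_k\le r_j/2$. The largest available improvement is therefore as stated. $\square$

**Proof of Theorem 1(ii).** Say that $\phi$ *represents* the integer $X=\sum_j2^{j-1}\phi(x_j)$ if $\phi(x_j)=\phi(y_j)$ for all $j$. For such a policy, (5) gives $D=0$. If $X=2^d-1$, the algorithm stops by (4).

Otherwise, let $j$ be the lowest zero bit of $X$. By (4), the unique largest improvement is $2r_j$, at $x_j$. After this switch, Lemma 4 shows that the algorithm switches the $2(j-1)$ states of the lower bits to action 0 and then switches $y_j$ to action 1. After these $2j$ iterations, the policy represents $X+1$. Starting from $X=0$, the total number of iterations is
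$$\sum_{j=1}^d2j\,2^{d-j}=2^{d+2}-2d-4.\qquad\square$$

## 5. Threshold networks and proofs of Theorems 1(i) and 2

A *threshold network* consists of two disjoint finite sets of *cells*, $J_1$ and $J_2$. Each cell $i\in J_s$ has integer weights $W_{ij}$ for $j\in J_{\bar s}$ and a threshold $\theta_i\in\mathbb Z+\frac12$. Let $s(t)=1$ for even $t$ and $s(t)=2$ for odd $t$. An initial set $Z_0\subseteq J_1$ determines the sets of cells that *fire* at later times:
$$Z_{t+1}=\Big\{i\in J_{s(t+1)}:\sum_{j\in Z_t}W_{ij}>\theta_i\Big\}.$$
The network also has nonnegative integers $\nu_1$, $\nu_2$, and $\omega_j$ for each cell $j$. Its *score* at time $t$ is
$$\lambda_t=\nu_{s(t)}+\sum_{j\in Z_t}\omega_j.$$
We construct an MDP on which Howard's algorithm follows the network for as long as the score decreases.

Let $L\ge1$ be an integer that bounds $|\theta_i|+\sum_j|W_{ij}|$ for every cell $i$, and also bounds $\nu_s+\sum_{j\in J_s}\omega_j$ for $s=1,2$. Put $\varepsilon=\varepsilon_0/L$, where $\varepsilon_0>0$ is a sufficiently small rational number depending only on $\kappa$. All constants in the $O(\cdot)$ notation of this section depend only on $\kappa$.

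The class $I_s$ consists of $f_s$, the cells of $J_s$, and a *register* $\hat j$ for each $j\in J_s$ with $\omega_j>0$. Its actions are as follows, where $W_{ij}^\pm=\max\{\pm W_{ij},0\}$.

| State | Action | Cost | Transitions |
|---|---|---|---|
| $f_s$ | leave | $-1$ | $f_{\bar s}$: $\kappa$ |
| $f_s$ | stay | $2\kappa\varepsilon^3\nu_s$ | $\hat j$: $\varepsilon^3\omega_j$ for each register in $I_s$ |
| $\hat j$ | look | $0$ | $j$: $\kappa$ |
| $\hat j$ | hold | $2\kappa-\varepsilon$ | none |
| $i\in J_s$ | 0 | $0$ | $j$: $\varepsilon^2W^+_{ij}$ for each $j\in J_{\bar s}$ |
| $i\in J_s$ | 1 | $1+2\varepsilon^2\theta_i$ | $j$: $\varepsilon^2W^-_{ij}$ for each $j\in J_{\bar s}$; $f_{\bar s}$: $\kappa+\varepsilon^2\sum_jW_{ij}$ |

In addition, every action in $I_s$ leads to $f_{\bar s}$ with probability $\varepsilon^4$. For small $\varepsilon_0$, the specified probabilities are nonnegative and sum to at most $2\kappa$, and all costs lie in $[-2,2]$. Thus Assumption 1 holds.

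The crossing probabilities of the two actions at a cell differ by exactly $\kappa$. Hence, for every policy and every $i\in J_s$,
$$q(i,1)-q(i,0)=1+\kappa D_s+\varepsilon^2\Big(2\theta_i-\sum_{j\in J_{\bar s}}W_{ij}w(j)\Big).\tag{6}$$
The algorithm will make $\kappa D_s$ alternate between values close to $-1$ and $1$. Near $-1$, the two actions are almost tied, and the small last term of (6) decides between them. Near $1$, the decision changes $w(i)$ by about 2 and can be read by the cells of the other class. The registers retain the score for one more iteration.

For $t\ge1$, let $\phi_t$ be the policy that

- selects action 1 exactly at the cells of $Z_t$;
- holds exactly at the registers $\hat j$ with $j\in Z_{t-1}$;
- leaves at $f_{s(t)}$ and stays at the other failure state.

**Lemma 5.** *Suppose that $T\ge1$, $\lambda_0>\lambda_1>\dots>\lambda_T$, and $\lambda_{T+1}>\lambda_T$. Started from $\phi_1$, Howard's algorithm generates $\phi_1,\dots,\phi_{T+1}$ and performs at least $T+1$ iterations. The cells at which it ever selects action 1 are exactly those of $Z_1\cup\dots\cup Z_{T+2}$.*

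**Proof.** Consider first any policy that leaves at some $f_s$. From every state, $f_{\bar s}$ is reached within two steps with probability at least $\kappa/2$, so its mean hitting time is at most $4/\kappa$. The difference $b(i)-b(f_{\bar s})$ is the expected sum of $c-g$ up to this time, and $|c-g|\le4$. Therefore
$$w(i)=O(1)\ \text{ for all }i,\qquad D_1,D_2=O(1).\tag{7}$$

Now consider $\phi_t$ with $1\le t\le T+1$, and let $s=s(t)$. By (3) and (7),
$$g=q(f_{\bar s},\text{stay})=O(L\varepsilon^3),\qquad g=q(f_s,\text{leave})=-1+(\kappa+\varepsilon^4)D_s.$$
It follows that
$$\kappa D_s=1+O(L\varepsilon^3),\qquad \kappa D_{\bar s}=-1+O(L\varepsilon^3).\tag{8}$$
Every cell has $q(j,0)=O(L\varepsilon^2)$, and every cell of $J_s$ has $q(j,1)=1+\kappa D_s+O(L\varepsilon^2)$. Since $Z_t\subseteq J_s$, (3) gives
$$w(j)=2\cdot\mathbf 1\{j\in Z_t\}+O(L\varepsilon^2)\qquad\text{for every cell }j.\tag{9}$$
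We determine the next policy at each kind of state, using that $L\varepsilon=\varepsilon_0$ is small.

*Cells.* For $i\in J_s$, the difference (6) equals $2+O(L\varepsilon^2)>0$. For $i\in J_{\bar s}$, by (8) and (9), it equals
$$2\varepsilon^2\Big(\theta_i-\sum_{j\in Z_t}W_{ij}+O(L\varepsilon)\Big).$$
The threshold differs from every integer by at least $1/2$. So the next policy selects action 1 exactly on $Z_{t+1}$.

*Registers.* We have
$$q(\hat j,\text{look})-q(\hat j,\text{hold})=\kappa w(j)-2\kappa+\varepsilon.$$
By (9), this is $\varepsilon+O(L\varepsilon^2)>0$ if $j\in Z_t$, and $-2\kappa+O(\varepsilon)<0$ otherwise. So the next policy holds exactly at the registers $\hat j$ with $j\in Z_t$.

*Failure states.* Under $\phi_t$, the register $\hat j$ holds if $j\in Z_{t-1}$ and looks otherwise. By (3) and (9),
$$w(\hat j)=2\kappa\cdot\mathbf 1\{j\in Z_{t-1}\cup Z_t\}+O(\varepsilon).$$
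Since $Z_t\subseteq J_s$ and $Z_{t-1}\subseteq J_{\bar s}$, this gives
$$\begin{aligned}
q(f_s,\text{stay})&=2\kappa\varepsilon^3\big(\lambda_t+O(L\varepsilon)\big),\\
q(f_s,\text{leave})=g=q(f_{\bar s},\text{stay})&=2\kappa\varepsilon^3\big(\lambda_{t-1}+O(L\varepsilon)\big).
\end{aligned}$$
The two scores are distinct integers. Hence $f_s$ switches to stay if $\lambda_t<\lambda_{t-1}$, and continues to leave otherwise. The state $f_{\bar s}$ always switches to leave, because $q(f_{\bar s},\text{leave})=-2-g<g$.

Thus $\phi_t$ is followed by $\phi_{t+1}$ for $1\le t\le T$. Iteration $T+1$ produces a policy that selects action 1 exactly on $Z_{T+2}$ and leaves at both failure states.

Finally, take any policy that leaves at both failure states. Then (3) gives $D_1=D_2=0$ and $g=-1$. By (7), $q(f_s,\text{stay})=O(L\varepsilon^3)>-1$ for $s=1,2$, and (6) equals $1+O(L\varepsilon^2)>0$ at every cell. So all later policies leave at both failure states and select action 0 at all cells. $\square$

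**Proof of Theorem 1(i).** Let $J_1=\{x_1,\dots,x_d\}$ and $J_2=\{y_1,\dots,y_d,e_1,\dots,e_d\}$. Identify each cell with the indicator that it fires, and use the rules
$$\begin{aligned}
y_j\text{ fires next}&\iff x_j>1/2,\\
e_j\text{ fires next}&\iff -x_1-\dots-x_j>-1/2,\\
x_j\text{ fires next}&\iff y_j-e_{j-1}+2e_j>1/2.
\end{aligned}$$
Here $e_0=1$ is a constant, which is absorbed into the threshold of $x_1$.

The cells $y_j$ copy the bits of $X=\sum_j2^{j-1}x_j$, and $e_j$ indicates that the lowest $j$ bits are zero. If $e_{j-1}=0$, then $e_j=0$ and the new value of $x_j$ is $y_j$. If $e_{j-1}=1$, then $e_j=1-y_j$ and the new value of $x_j$ is $1-y_j$. Two steps of the network therefore replace $X$ by $X-1$ modulo $2^d$.

Set $\omega_{x_j}=\omega_{y_j}=2^j$, $\omega_{e_j}=0$, $\nu_1=1$, $\nu_2=0$, and $Z_0=J_1$. With $T=2^{d+1}-1$, we have $\lambda_t=T-t$ for $0\le t\le T$, and $\lambda_{T+1}=T$. Lemma 5 gives at least $2^{d+1}$ iterations.

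The MDP has $3d$ cells, $2d$ registers, and two failure states. We may take $L=2^{d+2}$, so each cost and probability has $O(d)$ bits. Also, $\sigma=2\varepsilon^4$ and the largest crossing probability lies in $[\kappa,2\kappa]$, so $R=\Theta(16^d)$. $\square$

**Proof of Theorem 2.** With at most two actions per state, the next policy is uniquely determined and can be computed in polynomial time. There are at most $2^m$ policies, so the run can be simulated in polynomial space.

For hardness, fix a deterministic polynomial-space Turing machine that decides a PSPACE-complete language. On a given input, its configurations can be written as cyclic words of polynomial length $N\ge3$ over a fixed alphabet $\Gamma$. Each letter of the next configuration is determined by the letter in the same position and its two neighbors, and halting configurations are left unchanged.

Take the network from the preceding proof with the least $d$ such that $2^d\ge|\Gamma|^N$. Add the following cells, all with $\omega=0$.

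- For each position and each letter, add a cell to $J_1$. It fires if some cell described in the next item fires and produces this letter at this position.
- For each position and each triple of letters, add a cell to $J_2$. It fires if the three cells of $J_1$ that spell this triple around this position all fire.
- Add a cell $z$ to $J_1$ that fires if some firing triple contains the accepting state.

These are threshold rules with weights in $\{0,1\}$ and thresholds $1/2$ or $5/2$. Add to $Z_0$ the cells that encode the initial configuration. The scores are unchanged, and $Z_{2k}$ encodes the configuration after $k$ steps.

The machine halts after some $k<2^d$ steps. If it accepts, then $z\in Z_{2k+2}$ and $2k+2\le T+1$. If it rejects, then $z$ never fires. By Lemma 5, Howard's algorithm selects action 1 at $z$ if and only if the input is accepted. The MDP and $\phi_1$ can be constructed in polynomial time. $\square$

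## 6. An extension of Ross's reduction and proof of Theorem 3

Consider a discounted MDP with transition probabilities $\tilde p$ and discount factor $\beta$. The value $V^\phi$ of a policy is the unique vector for which the reduced costs
$$\tilde\Delta^\phi(i,a)=c(i,a)+\beta\sum_{j\in I}\tilde p(j|i,a)V^\phi(j)-V^\phi(i)$$
vanish whenever $a=\phi(i)$. The two algorithms are defined as in Section 3, with $\tilde\Delta^\phi$ in place of $\Delta^\phi$. Scherrer [16] proved that, with $H=1/(1-\beta)$, Howard's algorithm stops after $O(nH\log(2H))$ iterations and simple policy iteration stops after $O(mnH\log(2H))$ iterations.

Let Assumption 1 hold, and set $\beta=1-\gamma/R$. For $i\in I_s$ and $a\in A(i)$, define
$$\alpha(i,a)=(1-\beta)\,\frac{\chi(i,a)-\sigma_s}{\sigma}$$
and
$$\beta\,\tilde p(j|i,a)=\begin{cases}
p(j|i,a)-(1-\beta)-\alpha(i,a),&j=f_s,\\
p(j|i,a)+\alpha(i,a),&j=f_{\bar s},\\
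p(j|i,a),&\text{otherwise.}
\end{cases}$$
By (1), $\alpha(i,a)\ge0$ and $1-\beta+\alpha(i,a)\le(1-\beta)R=\gamma$. So $\tilde p(\cdot|i,a)$ is a probability distribution. The states, actions, and costs are left unchanged.

Removing the mass $1-\beta$ from the failure state is Ross's step [15]. The term $\alpha$ magnifies the differences between the crossing probabilities. The following lemma extends [6, Lemma 2].

**Lemma 6.** *For every policy $\phi$, state $i$, and action $a\in A(i)$, we have $\Delta^\phi(i,a)=\tilde\Delta^\phi(i,a)$.*

**Proof.** Write $V=V^\phi$ and $V_s=V(f_s)$. Define
$$g=(1-\beta)\frac{\sigma_2V_1+\sigma_1V_2}{\sigma},\qquad b(i)=V(i)+\frac{1-\beta}{\sigma}V_s\quad(i\in I_s).$$
For either value of $s$,
$$g=(1-\beta)V_s+(1-\beta)\frac{\sigma_s}{\sigma}(V_{\bar s}-V_s).$$
Hence, for $i\in I_s$ and $a\in A(i)$,
$$\begin{aligned}
\sum_jp(j|i,a)b(j)-b(i)-g
&=\sum_jp(j|i,a)V(j)-V(i)+(1-\beta)\frac{\chi(i,a)}{\sigma}(V_{\bar s}-V_s)-g\\
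&=\sum_jp(j|i,a)V(j)-V(i)-(1-\beta)V_s+\alpha(i,a)(V_{\bar s}-V_s)\\
&=\beta\sum_j\tilde p(j|i,a)V(j)-V(i).
\end{aligned}$$
Add $c(i,a)$ to both sides. For $a=\phi(i)$ the right-hand side vanishes, so $(g,b)$ solves (2). For general $a$, the identity is then the assertion of the lemma. $\square$

**Proof of Theorem 3.** By Lemma 6, every run of either algorithm on the average-cost MDP is a run of the same algorithm on a discounted MDP with $1/(1-\beta)=R/\gamma$. The bounds follow from [16], and each iteration takes a number of arithmetic operations polynomial in $n$. $\square$

The model of [6] is a special case. Let $I_1$ be its state space, and add a class $I_2=\{f_2\}$ with a single action that leads to $f_2$ with probability $\gamma$ and to $f_1$ otherwise. Then $R=1$, and on $I_1$ the probabilities $\tilde p$ are those of Ross.
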